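# Shannon-efficient Bayesian experimental design without evidence calculations: a displacement approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Expected Shannon information gain is the standard objective of Bayesian experimental design, but it involves the evidence of every simulated dataset. Prangle, Harbisher and Gillespie removed this cost by using the Hyvärinen score, and added an adversary to improve the resulting designs. Their designs can still collect an arbitrarily small share of the available Shannon information. We show that a tractable Bayesian utility need not suffer this loss.

We construct a strictly proper scoring rule, with a tolerance $\eta$, based on how far a Gibbs sampler moves from the true parameter in a geometric number of steps. Under a Gaussian prior, its expected gain equals the Shannon gain for normal linear models. It is within a factor $1+\eta$ of the Shannon gain for every log-concave likelihood, whatever the dimension, sample size or design. For every model with $p$ parameters and log posterior Hessian bounded by $\beta$, however multimodal, the expected gain has an unbiased estimator of polynomial variance using $O(p\beta/\eta)$ likelihood evaluations. The sampler need not mix. On the same class of models, optimising the Shannon gain requires exponentially many evaluations. Finally we prove that, for Langevin dynamics in three or more dimensions, displacement defines a Bayesian utility if and only if the run time is a mixture of exponentials.

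## 1 Introduction

In the decision theoretic account of Bernardo (1979), an experimenter chooses a design, observes data, reports a density for the parameters and is assessed by a proper scoring rule. The logarithmic score leads to expected Shannon information gain (SIG). This objective is widely trusted, but it is expensive because the logarithmic score needs a normalised posterior.

Prangle et al. (2023) looked for an objective which keeps the Bayesian justification and avoids the expense. They showed that the Hyvärinen score gives the Fisher information gain (FIG) of Walker (2016), which can be estimated without bias from prior samples. FIG designs often leave some parameters unidentified (Overstall, 2020), so they introduced a critic who chooses an unfavourable linear parameterisation. The resulting adversarial objective (ADV) performed well under SIG in their examples. However it is no longer an expected utility, and Section 6 shows that its SIG efficiency can be arbitrarily low even in logistic regression.

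This leaves open whether one scoring rule can have all three of the following properties.

1. It is strictly proper, so that its design objective is a Bayesian expected utility.
2. That objective can be estimated without bias at polynomial cost for every smooth model, including models where evidence calculations are intractable.
3. Its designs are provably almost as informative as SIG designs for a broad class of non-linear models, at every sample size.

The logarithmic score lacks the second property and the Hyvärinen score lacks the third. We construct a rule with all three, which we call the *displacement score*.

The idea is as follows. The parameter used to simulate a dataset is an exact draw from the resulting posterior. A posterior sampler started there is stationary at once, and it moves less when the data are more informative. If the sampler has not mixed, its displacement may say little about the global spread of the posterior. Nevertheless, when the number of steps is geometric, half the mean squared displacement is *exactly* the Bayes risk of a fixed decision problem. Integrating these risks over noise scales gives a scoring rule whose entropy follows Shannon entropy closely.

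Section 2 gives background. Section 3 defines the score and compares it with SIG, and Section 4 treats estimation. Section 5 characterises the permissible run times. Section 6 is a short illustration and Section 7 discusses limitations. Proofs are in the appendices.

### 1.1 Contributions

Our main contribution is a scoring rule with the three properties above (Results 1, 3 and 4). For a Gaussian prior and any log-concave likelihood, its optimal designs achieve at least a fraction $1/(1+\eta)$ of the optimal SIG, and lose at most $\eta p$ nats. This follows from two-sided entropy inequalities (Result 2), one of which sharpens the classical bound on entropy in terms of Fisher information.

We also prove two converses. No method of subexponential cost can guarantee a fixed fraction of the optimal SIG for all smooth models, so some restriction such as log-concavity is needed in the third property (Result 5). And in continuous time, displacement gives a Bayesian utility only if the run time is a mixture of exponentials (Result 6).

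### 1.2 Related work

The closest work is that of Prangle et al. (2023), whose question we pursue, together with the theory of scoring rules for unnormalised densities (Hyvärinen, 2005; Parry et al., 2012).

Most later methods keep SIG as the utility and approximate it. Foster et al. (2020) optimise variational and contrastive bounds. The former depend on the quality of a fitted approximation, and the prior contrastive bound with $L$ samples cannot exceed $\log(L+1)$. Goda et al. (2022) remove the bias of nested Monte Carlo under moment conditions on importance weights, and Phillips et al. (2026) learn derivatives of the log evidence. Doumbouya et al. (2026) give bounds that are exact for linear Gaussian models, with an error governed by the departure from that case. Rossa et al. (2026) instead formulate design in terms of a downstream action and loss.

Starting a sampler at the data-generating parameter is the basis of the annealed bounds of Grosse et al. (2015) and Brekelmans et al. (2022). These bound SIG without assuming mixing. For log-concave targets, annealing also estimates the evidence at polynomial cost (e.g. Ge et al., 2020). What is new here is that the quantity being estimated is itself the expected gain of a strictly proper scoring rule, whether or not the sampler mixes.

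Several ingredients are borrowed. We use the relation between entropy and denoising error of Guo et al. (2005). Our decision problem is modelled on the optimal-bias Cramér–Rao bound (Young and Westerberg, 1971; Ben-Haim and Eldar, 2009). The Gibbs sampler is the proximal sampler, with its usual rejection step (Lee et al., 2021; Chen et al., 2022). Conditioning on a Gaussian observation to gain convexity, and bounding third moments by a Poincaré inequality, are techniques from stochastic localisation (Eldan, 2013; Klartag, 2023).

## 2 Background

### 2.1 Bayesian framework

A design $\tau$ produces data $y$ with likelihood $f(y|\theta;\tau)$, where $\theta\in\mathbb R^p$ has prior $\pi$. Write $q_y$ for the posterior and $\bar{\mathcal I}(\tau)$ for the prior mean of the Fisher information matrix. The norm $\|\cdot\|$ of a vector, matrix or tensor is the square root of the sum of its squared entries.

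Let $\mathcal P$ be the set of densities on $\mathbb R^p$ with finite second moment. Let $\mathcal P_\beta$ contain those that are positive and $C^2$ with $-\beta I\preceq\nabla^2\log q\preceq\beta I$. For $\alpha\ge0$, call $q$ *$\alpha$-log-concave* if $q(\theta)e^{\alpha\|\theta\|^2/2}$ is log-concave. Define $F(q)=\mathbb E_q[\nabla\log q\,\nabla\log q^T]$.

Each result states which of the following assumptions it needs.

- **A1** The prior is $N(0,I)$.
- **A2** For every $y$ and $\tau$, the likelihood is log-concave in $\theta$.
- **A3** There is $\beta\ge1$ such that $q_y\in\mathcal P_\beta$ for every $y$ and $\tau$.

Any Gaussian or log-normal prior reduces to A1 by reparameterisation. A2 covers linear, logistic, probit, multinomial logit and log-linear Poisson regression. A3 allows multimodal posteriors, such as those arising from regression with Student-$t$ errors.

### 2.2 Scoring rules and utility functions

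A scoring rule $\mathcal S(q,\theta)$ is *strictly proper* if $\mathbb E_{\theta\sim q}\mathcal S(r,\theta)$ has the unique minimiser $r=q$. The minimum is the *entropy* of $q$. In Bernardo's framework the experimenter maximises prior entropy minus expected posterior entropy (Prangle et al., 2023, Result 1).

The logarithmic score has Shannon entropy $\mathcal H_{\rm Sh}$, and gives
$$\mathcal J_{\rm SIG}(\tau)=\mathcal H_{\rm Sh}(\pi)-\mathbb E\,\mathcal H_{\rm Sh}(q_y).$$
The Hyvärinen score gives $\mathcal J_{\rm FIG}=\operatorname{tr}\bar{\mathcal I}$, and the adversarial objective is $\mathcal J_{\rm ADV}=\det\bar{\mathcal I}$.

### 2.3 Entropy and denoising

For $\theta\sim q\in\mathcal P$ and $x\sim N(\theta,tI)$, define
$$\mu(x)=\mathbb E[\theta|x],\qquad m_t(q)=\mathbb E\|\theta-\mu(x)\|^2.$$
Let $c_p$ be the Shannon entropy of $N(0,I)$. Then (Guo et al., 2005)
$$\mathcal H_{\rm Sh}(q)=c_p+\frac12\int_0^\infty\Big[m_t(q)-\frac{pt}{1+t}\Big]\frac{dt}{t^2},\tag{1}$$
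where both sides may be $-\infty$. For smooth $q$ and small $t$, denoising is an easy local problem. The computational difficulty of Shannon entropy lies in the larger values of $t$.

## 3 Theory: displacement approach

### 3.1 Decision theoretic framework

Fix a *step size* $\delta>0$ and a *tolerance* $\eta\in(0,1/2]$. For each scale $t>0$ the experimenter submits a function $g$, which will estimate $\theta$ from noisy hints.

For $t\le\delta$ there is one hint, $x\sim N(\theta,tI)$, and the loss is $\ell_t(g,\theta)=\mathbb E[\|g(x)-\theta\|^2\mid\theta]$.

For $t>\delta$ there is a coarse hint $w$ and a fine hint $z$, independent given $\theta$:
$$w\sim N\Big(\theta,\frac{t}{1-\eta}I\Big),\qquad z\sim N(\theta,\delta I).$$
Put $a=\eta\delta/t$ and $\bar g(w,\theta)=\mathbb E[g(w,z)|w,\theta]$. The loss is
$$\ell_t(g,\theta)=\mathbb E\Big[\|\bar g(w,\theta)-\theta\|^2+a^{-1}\|g(w,z)-\bar g(w,\theta)\|^2\,\Big|\,\theta\Big],\tag{2}$$
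taken to be infinite if $g$ is not square integrable. This is squared error with an extra charge for relying on the fine hint. The constant $a$ is chosen so that the precision of $w$ plus the discounted precision $a/\delta$ of $z$ equals $1/t$.

Let $R_t(q)=\inf_g\mathbb E_{\theta\sim q}\ell_t(g,\theta)$ be the Bayes risk, and let $g_{q,t}$ be the optimal action. For $t\le\delta$ these are $m_t(q)$ and $\mu$. In analogy with (1), define
$$\mathcal S(q,\theta)=c_p+\frac12\int_0^\infty\Big[\ell_t(g_{q,t},\theta)-\frac{pt}{1+t}\Big]\frac{dt}{t^2},\tag{3}$$
$$\mathcal H(q)=c_p+\frac12\int_0^\infty\Big[R_t(q)-\frac{pt}{1+t}\Big]\frac{dt}{t^2}.\tag{4}$$
We call $\mathcal S$ the *displacement score*. The expected *displacement information gain* is
$$\mathcal J_{\rm DIG}(\tau)=\mathcal H(\pi)-\mathbb E\,\mathcal H(q_y).$$

The name comes from the following chain, defined for $t>\delta$. Draw $\theta_0\sim q$ and a coarse hint $w$ for $\theta_0$. Keeping $w$ fixed, for $k=1,2,\dots$ draw $z_k\sim N(\theta_{k-1},\delta I)$, and then draw $\theta_k$ from
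$$q(\theta|w,z_k)\propto q(\theta)\exp\Big\{-\frac{(1-\eta)\|\theta-w\|^2}{2t}-\frac{\|\theta-z_k\|^2}{2\delta}\Big\}.\tag{5}$$
Stop after $K$ steps, where $K$ is independent of the chain and $\Pr(K=k)=a(1-a)^{k-1}$. Every pair $(\theta_k,w)$ has the same law as $(\theta_0,w)$.

### 3.2 Results

The first result solves the decision problem and gives the Bayesian justification.

**Result 1.**

(a) *For $q\in\mathcal P$ and $t>\delta$,*
$$g_{q,t}(w,z)=\mathbb E[\theta_K\mid w,z_1=z],\qquad R_t(q)=\tfrac12\mathbb E\|\theta_K-\theta_0\|^2.$$

(b) *$\mathcal S$ is strictly proper on $\bigcup_\beta\mathcal P_\beta$, where it has finite entropy $\mathcal H$.*

(c) *Assume A1. If the data of design $\tau'$ can be simulated from those of $\tau$ without knowing $\theta$, then $0\le\mathcal J_{\rm DIG}(\tau')\le\mathcal J_{\rm DIG}(\tau)$.*

Next we compare the two entropies. By (1) and (4), $\mathcal H=\mathcal H_{\rm Sh}-\Gamma$, where
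$$\Gamma(q)=\frac12\int_\delta^\infty[m_t(q)-R_t(q)]\frac{dt}{t^2}.$$

**Result 2.** *Let $q\in\mathcal P$. The following hold for every $\delta>0$.*

(a) *$\Gamma(q)\ge0$.*

(b) *If $q$ is positive and $C^1$ with $F(q)$ finite, then $\mathcal H(q)\ge c_p-\frac12\log\det F(q)$. In particular $\Gamma(q)=0$ for Gaussian $q$.*

(c) *If $q$ is $1$-log-concave, then $\Gamma(q)\le\eta\,[c_p-\mathcal H_{\rm Sh}(q)]$.*

(d) *If $q$ is $\alpha$-log-concave with $\alpha\ge0$, then $\Gamma(q)\le\eta\,[p-\alpha\operatorname{tr}\operatorname{Cov}(q)]$.*

Applying these inequalities to posteriors gives our main guarantee for designs.

**Result 3.** *Assume A1 and fix any $\delta>0$.*

(a) *For every model, $\mathcal J_{\rm DIG}\ge\mathcal J_{\rm SIG}$, and $\mathcal J_{\rm DIG}\to\mathcal J_{\rm SIG}$ as $\eta\to0$. The two are equal for every $\eta$ when the posteriors are Gaussian.*

(b) *Under A2,*
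$$\mathcal J_{\rm SIG}(\tau)\le\mathcal J_{\rm DIG}(\tau)\le\mathcal J_{\rm SIG}(\tau)+\eta\min\{\mathcal J_{\rm SIG}(\tau),\,p\}.$$
*Hence if $\tau^*$ maximises $\mathcal J_{\rm DIG}$ over any set of designs, every $\tau$ in that set satisfies*
$$\mathcal J_{\rm SIG}(\tau^*)\ge\max\Big\{\frac{\mathcal J_{\rm SIG}(\tau)}{1+\eta},\ \mathcal J_{\rm SIG}(\tau)-\eta p\Big\}.$$

(c) *If $f(y|\theta;\tau)=\sum_{j=1}^kf_j(y|\theta;\tau)$ with each $f_j$ log-concave in $\theta$, then $\mathcal J_{\rm DIG}\le(1+\eta)(\mathcal J_{\rm SIG}+\log k)$.*

(d) *Suppose $f$ is positive and $C^1$ in $\theta$, $\mathbb E[\nabla_\theta\log f\mid\theta]=0$ and $\bar{\mathcal I}$ is finite. Then $\mathcal J_{\rm DIG}\le\frac12\log\det(I+\bar{\mathcal I})$.*

### 3.3 Displacement information gain properties

**No critic is needed.** The score is unchanged by rotations and translations of the parameter space. So $\mathcal J_{\rm DIG}$ does not depend on which affine map is used to standardise a Gaussian prior. In normal linear models it gives exactly the Bayesian $D$-optimal designs.

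**Link to the adversarial objective.** When the critic of Prangle et al. (2023) selects a matrix $A$, the prior's Hyvärinen entropy becomes $-\operatorname{tr}[A^TF(\pi)A]$. Their derivation of $\det\bar{\mathcal I}$ treats this term as constant, which amounts to rewarding the improvement in score over the prior. Retaining it gives $\det[F(\pi)+\bar{\mathcal I}]$. Under A1, half the logarithm of this is the Efroimovich upper bound on SIG (see Aras et al., 2019). By Result 3(a) and (d), $\mathcal J_{\rm DIG}$ is always at least as close to SIG as that bound.

**Other priors.** The score does not depend on the prior. For any log-concave prior, $\mathcal J_{\rm DIG}-\mathcal J_{\rm SIG}=\mathbb E\,\Gamma(q_y)-\Gamma(\pi)$, and the last term does not involve $\tau$. Under A2, Result 2(d) with $\alpha=0$ therefore shows that optimal designs still lose at most $\eta p$ nats.

**Adaptive designs.** The results also cover sequential policies. Take $y$ to be the whole history, whose likelihood is proportional to the product of the likelihoods of the individual steps.

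## 4 Estimation

### 4.1 Main algorithm

Choose a scale $t_0\ge\delta$ such that some estimator $\hat\theta(y)$ has $\mathbb E\|\theta-\hat\theta(y)\|^4\le3p^2t_0^2$. This estimator is never computed. Under A1 the choice $t_0=1$, $\hat\theta=0$ always meets the moment condition, and a smaller valid $t_0$ reduces the cost. Define a density on $(\delta,\infty)$ by
$$\rho(t)=\frac{\min\{1,(t_0/t)^{3/2}\}}{Zt},\qquad Z=\log(t_0/\delta)+\tfrac23.$$

**Algorithm 1** (Estimation of displacement information gain)

1. Sample $\theta_0\sim\pi$ and $y\sim f(y|\theta_0;\tau)$. Let $q=q_y$ and $u=\nabla\log q$.
2. Sample $t'$ uniformly on $(0,\delta)$ and $x\sim N(\theta_0,t'I)$. Sample $\theta'$ from the density proportional to $q(\theta)\exp\{-\|\theta-x\|^2/(2t')\}$.
3. Sample $t\sim\rho$. Sample $w$ and $K$ as in Section 3.1, and run the chain (5) from $\theta_0$ to $\theta_K$.
4. Return
$$\hat{\mathcal U}=\frac p2\log\frac1\delta+\frac\delta2\,u(\theta_0)^Tu(\theta')-\frac{\|\theta_K-\theta_0\|^2}{4t^2\rho(t)}.$$

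The middle term is a lagged version of FIG, since $\mathbb E\|u(\theta_0)\|^2=p+\mathcal J_{\rm FIG}$ in regular models.

Each draw in steps 2 and 3 has a target proportional to $e^{-W}$. Here $W$ is $-\log[\pi(\theta)f(y|\theta;\tau)]$ plus a quadratic with Hessian $bI$, for some $b\ge1/\delta$. Let $\theta^\circ$ be the current state, and define
$$W_\pm(\theta)=W(\theta^\circ)+\nabla W(\theta^\circ)^T(\theta-\theta^\circ)+\tfrac12(b\pm\beta)\|\theta-\theta^\circ\|^2.$$
Under A3, $W_-\le W\le W_+$. When $\delta<1/\beta$ we obtain an exact draw by proposing from the Gaussian proportional to $e^{-W_-}$, accepting with probability $e^{W_--W}$, and repeating until acceptance.

### 4.2 Results

An *evaluation* is one computation of $\log f$ and its gradient in $\theta$.

**Result 4.** *Assume A1, A3 and $\delta\le1/(4p\beta)$. Then*
$$\mathbb E\,\hat{\mathcal U}=\mathcal J_{\rm DIG}(\tau),\qquad\operatorname{Var}\hat{\mathcal U}\le16p^2\,[2+\log(t_0/\delta)]^2,$$
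*and the expected number of evaluations is at most $16t_0/(\eta\delta)$. For $t_0=1$ and $\delta=1/(4p\beta)$ this is $64p\beta/\eta$.*

Result 4 assumes neither log-concavity nor a spectral gap. The next result shows that SIG has no comparable estimator. So Algorithm 1 is not computing the evidence by an indirect route.

**Result 5.** *There is a universal constant $C$ with the following property. For integers $1\le k\le p$ there is a random problem with two designs, satisfying A1 and A3 with $\beta=Cp^8$, such that:*

- *one design has $\mathcal J_{\rm SIG}\ge(p-3)\log2$ and the other has $\mathcal J_{\rm SIG}\le(k+3)\log2$;*
- *any algorithm using at most $2^{k/2}/4$ evaluations and simulations selects the former with probability at most $17/32$.*

Taking $k$ to be a small multiple of $p$ shows that reliably attaining any fixed fraction of the optimal SIG, over all smooth models, has exponential cost.

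## 5 Theory: choice of run time

It might seem simpler to run a sampler for a fixed time. We examine this for the continuous time counterpart of our Gibbs sampler, the stationary Langevin diffusion
$$dX_s=\nabla\log q(X_s)\,ds+\sqrt2\,dB_s,\qquad X_0\sim q.$$
For an independent random time $\omega\in(0,\infty)$, put $M(q)=\frac12\mathbb E\|X_\omega-X_0\|^2$.

A Bayes risk must be concave in $q$ (DeGroot, 1962). If $M$ is not concave, there is a prior under which a binary observation strictly increases its expected value, so that the experimenter would refuse free data. Let $\mathcal G_\epsilon$ be the set of densities $\nu*N(0,\epsilon I)$, where $\nu$ is a compactly supported probability measure.

**Result 6.** *Let $p\ge3$. Then $M$ is concave on $\mathcal G_\epsilon$ for every $\epsilon>0$ if and only if the law of $\omega$ is a mixture of exponential distributions. In particular no fixed run time gives a Bayesian utility.*

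The proof reduces the question to Loewner's theory of operator monotone functions, whose role in the joint concavity of matrix means is classical (Kubo and Ando, 1980).

## 6 Logistic model illustration

Let $\theta\sim N(0,1)$, and observe one binary response with log odds $\tau_1(\theta-\tau_2)$. Write $\varphi$ and $\Phi$ for the standard normal density and distribution function. As $\tau_1\to\infty$ with $\tau_2$ fixed,
$$\bar{\mathcal I}(\tau)/\tau_1\to\varphi(\tau_2),\qquad\Pr(y=1)\to\Phi(-\tau_2).$$
SIG is at most the entropy of $y$. So by taking first $\tau_2$ and then $\tau_1$ large, we obtain a design with arbitrarily large $\bar{\mathcal I}$ and arbitrarily small SIG.

Offer the experimenter a choice between this design and $\tau=(1,0)$. FIG, ADV and the Efroimovich bound all select the former, and so attain an arbitrarily small fraction of the optimal SIG. The model satisfies A2, so maximising $\mathcal J_{\rm DIG}$ attains at least a fraction $1/(1+\eta)$.

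## 7 Discussion

A design objective can be exactly Bayesian, tractable for every smooth model, and nearly Shannon optimal for every log-concave model. With a geometric run length, a failure to mix does not bias the estimator or remove its decision theoretic meaning. It affects only the distance from SIG, which Result 3 controls.

### 7.1 Limitations and future research

**Cost.** Algorithm 1 evaluates the unnormalised posterior along a chain, so it costs more than one Fisher information matrix. Typically $\beta$ grows linearly with the number of observations. We have not made numerical comparisons.

**Optimisation.** Result 4 concerns evaluating the objective, which is enough to compare finitely many designs. We have not analysed gradient estimators or global search over a continuous design space.

**Data-dependent smoothness.** In non-linear regression with Gaussian errors, $\beta$ usually depends on $y$. One can then choose $\delta$ as a function of $y$. The inequalities in Result 3(a), (b) and (d) still hold, because they are proved one posterior at a time. However the objective then no longer comes from a single scoring rule.

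**Many modes and latent variables.** The objective can overvalue designs whose posteriors have many distant modes. Result 5 shows that every tractable method must sometimes misjudge such designs. Extensions to nuisance parameters and intractable likelihoods remain open.

## Appendix A: Standard facts

For a random vector, $\operatorname{Var}$ denotes the trace of its covariance matrix.

**F1 (Denoising).** Let $\Sigma(x)$ and $\kappa(x)$ be the covariance and third central moment tensor of $\theta$ given $x\sim N(\theta,tI)$. Differentiating under the integral sign gives
$$\mu(x)=x+t\nabla\log[q*N(0,tI)](x),\qquad\nabla\mu=\Sigma/t,\qquad\nabla^2\mu=\kappa/t^2.$$
Also $m_t=\mathbb E\operatorname{tr}\Sigma$ and $dm_t/dt=t^{-2}\,\mathbb E\operatorname{tr}\Sigma^2$ (Payaró and Palomar, 2009), and $m_t\to\operatorname{tr}\operatorname{Cov}(q)$ as $t\to\infty$. The last two facts are used only for log-concave $q$.

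**F2 (Brascamp and Lieb, 1976).** Under a $(1/s)$-log-concave density, every $C^1$ function $\phi$ satisfies $\operatorname{Var}\phi\le s\,\mathbb E\|\nabla\phi\|^2$.

**F3 (Hermite expansions).** Let $\xi\sim N(b,\sigma^2I)$, and let $G(\xi)$ be square integrable with Hermite components $G_k$. Then $\operatorname{Var}G=\sum_{k\ge1}\mathbb E\|G_k\|^2$, and comparing terms gives the following.

1. $\sigma^2\|\nabla_b\mathbb EG\|^2=\mathbb E\|G_1\|^2\le\operatorname{Var}G$.
2. Suppose $\xi$ is a sum of two independent spherical Gaussians, and the first, $\xi_1$, has variance $a\sigma^2I$. Then $\operatorname{Var}\mathbb E[G|\xi_1]=\sum_{k\ge1}a^k\,\mathbb E\|G_k\|^2\le a\operatorname{Var}G$.
3. If $G$ has bounded first and second derivatives, then $\operatorname{Var}G\ge\sigma^2\mathbb E\|\nabla G\|^2-\frac12\sigma^4\mathbb E\|\nabla^2G\|^2$. This holds because $k-k(k-1)/2\le1$ for integer $k$ (Houdré and Kagan, 1995).

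**F4 (Score concentration; see Altschuler and Chewi, 2024).** Suppose $\theta$ has density proportional to $e^{-W}$, with $\nabla^2W\preceq bI$. Then $W(\theta-h)\le W(\theta)-h^T\nabla W(\theta)+b\|h\|^2/2$. Exponentiating the negatives and integrating over $\theta$ gives $\mathbb Ee^{h^T\nabla W}\le e^{b\|h\|^2/2}$. Averaging over $h\sim N(0,cI)$ gives
$$\mathbb E\exp(c\|\nabla W\|^2/2)\le(1-cb)^{-p/2},\qquad0\le c<1/b.$$
Letting $h\to0$ instead gives $\mathbb E[\nabla W\nabla W^T]\preceq bI$. Hence $\operatorname{Cov}(\theta)\succeq I/b$ by the Cramér–Rao inequality.

## Appendix B: Proofs

### B.1 Proof of Result 1

**Part (a).** Work in $L^2$ of the joint law of $(\theta,w,z)$. The expected loss is at least $\mathbb E\|g-\theta\|^2$, so only $g\in L^2$ need be considered. Let $Pg=\mathbb E[g|w,\theta]$. This is a contraction from functions of $(w,z)$ to functions of $(w,\theta)$, with adjoint $P^*\phi=\mathbb E[\phi|w,z]$. Expanding (2), the expected loss is
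$$\langle\theta,\theta\rangle-2\langle P^*\theta,g\rangle+a^{-1}\big\langle g,[1-(1-a)P^*P]g\big\rangle.$$
The operator in square brackets is at least $a$. So the unique minimiser is
$$g=a[1-(1-a)P^*P]^{-1}P^*\theta=\sum_{k\ge1}a(1-a)^{k-1}(P^*P)^{k-1}P^*\theta.$$
By the definition of the chain, $(P^*P)^{k-1}P^*\theta=\mathbb E[\theta_k|w,z_1=z]$. This gives the formula for $g_{q,t}$. The minimum is
$$\langle\theta,\theta\rangle-\langle\theta,Pg\rangle=\mathbb E\|\theta_0\|^2-\mathbb E\,\theta_0^T\theta_K,\tag{6}$$
which equals $\frac12\mathbb E\|\theta_K-\theta_0\|^2$ by stationarity.

**Part (b).** We first check that (3) is well defined. Let $r\in\mathcal P_\beta$ and $t\le\delta$, and write $\mu_r=g_{r,t}$. By F1 and F4, $\nabla\mu_r\succeq I/(1+\beta t)$. Hence $\|\mu_r(x)-\mu_r(x')\|\ge\|x-x'\|/(1+\beta t)$. Taking $x,x'$ to be independent $N(\theta,tI)$ vectors gives
$$\ell_t(\mu_r,\theta)\ge\tfrac12\mathbb E\|\mu_r(x)-\mu_r(x')\|^2\ge\frac{pt}{(1+\beta t)^2}\ge pt-2\beta pt^2.$$
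So the integrand of (3), including the factor $t^{-2}$, is at least $-2\beta p$ on $(0,\delta]$. It is at least $-p/t^2$ on $(\delta,\infty)$. Thus $\mathcal S(r,\theta)\in(-\infty,\infty]$ and Tonelli's theorem applies.

It follows that $\mathbb E_q\mathcal S(q,\theta)=\mathcal H(q)>-\infty$ for $q\in\bigcup_\beta\mathcal P_\beta$. The actions $g(x)=x$ and $g=0$ give
$$R_t(q)\le pt\quad(t\le\delta),\qquad R_t(q)\le\mathbb E_q\|\theta\|^2\quad(t>\delta),\tag{7}$$
so $\mathcal H(q)<\infty$.

Finally, $\mathbb E_q\ell_t(g_{r,t},\theta)\ge R_t(q)$ at every scale. For $t\le\delta$ the excess is $\mathbb E_q\|\mu_r(x)-\mu_q(x)\|^2$. Therefore
$$\mathbb E_q\mathcal S(r,\theta)-\mathcal H(q)\ge\frac12\int_0^\delta\mathbb E_q\|\mu_r(x)-\mu_q(x)\|^2\frac{dt}{t^2}.$$
If the right side vanishes, then $\mu_r=\mu_q$ for some $t$. By F1, $r*N(0,tI)=q*N(0,tI)$, so $r=q$.

**Part (c).** Generate $y'$ from $y$, so that the posterior given $(y,y')$ is $q_y$. The action $g_{q_{y'},t}$ has risk at least $R_t(q_y)$ under this posterior. Averaging gives $\mathbb ER_t(q_{y'})\ge\mathbb ER_t(q_y)$. Now integrate over $t$, using (7) to justify exchanging the integrals. The lower bound of zero is the same argument applied to an experiment with no data. ∎

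### B.2 Proof of Result 2

For $t>\delta$ put $T=t/\eta$, so that $a=\delta/T$. Let $v=z+\sqrt{T-\delta}\,\xi$, where $\xi\sim N(0,I)$ is independent of everything else. Then $v\sim N(\theta,TI)$. The statistic
$$x=(1-\eta)w+\eta v\sim N(\theta,tI)$$
is sufficient for $\theta$ given $(w,v)$, so $\mathbb E[\theta|w,v]=\mu(x)$. Given $(w,\theta)$, the vector $x$ is Gaussian with covariance $\eta tI$.

**Part 1: upper bound on the risk.** Take $g(w,z)=\mathbb E_\xi\,\mu(x)$. Then $\bar g=\mathbb E[\mu(x)|w,\theta]$, and F3(2) gives $a^{-1}\operatorname{Var}(g|w,\theta)\le\operatorname{Var}(\mu(x)|w,\theta)$. By the bias–variance decomposition, the expected loss is at most $\mathbb E\|\mu(x)-\theta\|^2$. So $R_t\le m_t$, which proves (a).

**Part 2: a gradient form of the loss.** Let $g$ have finite expected loss. For almost every $w$, the function $g(w,\cdot)$ is square integrable against some Gaussian with covariance $\delta I$. So its Gaussian convolution $\bar g(w,\cdot)$ is smooth on $\mathbb R^p$. By F3(1),
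$$\mathbb E\,\ell_t(g,\theta)\ge D(g):=\mathbb E\|\bar g-\theta\|^2+T\,\mathbb E\|\nabla_\theta\bar g\|^2.\tag{8}$$

**Part 3: proof of (b).** The gradient in $\theta$ of the log density of $(\theta,w)$ is
$$\tilde u=\nabla\log q(\theta)+(1-\eta)(w-\theta)/t,$$
and $\mathbb E\,\tilde u\tilde u^T=F(q)+(1-\eta)I/t$. Let $C=[F(q)+I/t]^{-1}$. Integration by parts in $\theta$ gives
$$\operatorname{tr}C=\mathbb E[(\bar g-\theta)^TC\tilde u]+\mathbb E\operatorname{tr}(C\nabla_\theta\bar g).$$
This is justified by inserting a cutoff, since $\bar g-\theta$, $\tilde u$ and $\nabla_\theta\bar g$ are square integrable. By Cauchy–Schwarz,
$$(\operatorname{tr}C)^2\le D(g)\,\big[\mathbb E\|C\tilde u\|^2+\|C\|^2/T\big]=D(g)\operatorname{tr}C.$$
Hence $R_t\ge\operatorname{tr}[F(q)+I/t]^{-1}$. The same bound holds for $t\le\delta$: repeat the argument with $\eta=0$ and $g(x)$ in place of $\bar g$, so that there is no gradient term.

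For each eigenvalue $\lambda$ of $F(q)$,
$$\int_0^\infty\Big[\frac1{\lambda+1/t}-\frac1{1+1/t}\Big]\frac{dt}{t^2}=-\log\lambda.$$
Substituting in (4) gives the inequality. For Gaussian $q$ its right side is $\mathcal H_{\rm Sh}(q)$, so (a) forces $\Gamma(q)=0$.

**Part 4: lower bound on the risk for log-concave densities.** Let $q$ be $\alpha$-log-concave, and put $s=(\alpha+1/t)^{-1}\le t$. The law of $\theta$ given $(w,v)$ is $(1/s)$-log-concave, so $0\preceq\Sigma\preceq sI$ by F2. Define
$$h=\theta-\mathbb E[\mu(x)|w,\theta],\qquad V=\mathbb E\operatorname{Var}(\mu(x)|w,\theta).$$
Then $\mathbb E\,h^T\theta=m_t$ and $\mathbb E\|h\|^2=m_t-V$. Since $\bar g$ is a function of $(w,\theta)$,
$$\begin{aligned}2\,\mathbb E\,h^T\bar g&=2\,\mathbb E[(\theta-\mu(x))^T\bar g]=2\sum_i\mathbb E\operatorname{Cov}(\theta_i,\bar g_i\mid w,v)\\&\le\frac sT\,m_t+\frac Ts\,\mathbb E\operatorname{Var}(\bar g\mid w,v)\le\frac sT\,m_t+T\,\mathbb E\|\nabla_\theta\bar g\|^2,\end{aligned}$$
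where the last step uses F2. Combining this with $\|\theta-\bar g\|^2\ge2h^T(\theta-\bar g)-\|h\|^2$ gives $D(g)\ge m_t-(s/T)m_t+V$. By (8),
$$m_t-R_t\le\frac{\eta s}{t}\,m_t-V.\tag{9}$$

**Part 5: proof of (c).** Let $\bar\Sigma=\mathbb E\Sigma$. By F3(1), F1 and Jensen's inequality,
$$V\ge\eta t\,\mathbb E\big\|\mathbb E[\Sigma/t\mid w,\theta]\big\|^2\ge\frac\eta t\operatorname{tr}\bar\Sigma^2.$$
Since $0\preceq\bar\Sigma\preceq sI\preceq tI$, inequality (9) gives
$$m_t-R_t\le\frac\eta t\operatorname{tr}[\bar\Sigma(sI-\bar\Sigma)]\le\eta\,(ps-m_t).$$
For $\alpha=1$ we have $ps=pt/(1+t)$, and $ps-m_t\ge0$ for all $t>0$. Integrating and using (1) proves (c).

**Part 6: a third moment bound.** We claim that
$$\|\kappa\|^2\le4s\operatorname{tr}[\Sigma(sI-\Sigma)].\tag{10}$$
Condition on $x$ and centre $\theta$. By F2, the quadratic form $Q(\phi)=s\,\mathbb E\|\nabla\phi\|^2-\operatorname{Var}\phi$ is non-negative. Let $e$ be a unit eigenvector of $\Sigma$ with eigenvalue $\sigma$, and set
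$$A=\mathbb E[(e^T\theta)\,\theta\theta^T],\qquad\phi_1=e^T\theta,\qquad\phi_2=\theta^TA\theta.$$
Then $\operatorname{Cov}(\phi_1,\phi_2)=\|A\|^2$. As $\mathbb E\nabla\phi_2=0$, the bilinear form of $Q$ takes the value $-\|A\|^2$ at $(\phi_1,\phi_2)$. Cauchy–Schwarz, applied to $Q$ and to the covariance, gives
$$\|A\|^4\le(s-\sigma)\,[4s\operatorname{tr}(A\Sigma A)-\operatorname{Var}\phi_2],\qquad\|A\|^4\le\sigma\operatorname{Var}\phi_2.$$
Multiply the first inequality by $\sigma/s$ and the second by $(s-\sigma)/s$, and add them:
$$\|A\|^4\le4\sigma(s-\sigma)\operatorname{tr}(A\Sigma A)\le4s\sigma(s-\sigma)\|A\|^2.$$
Summing $\|A\|^2$ over an orthonormal eigenbasis proves (10).

**Part 7: proof of (d).** By F1 and (10), $\mu$ has bounded first and second derivatives. So F3(3) gives
$$V\ge\frac\eta t\,\mathbb E\operatorname{tr}\Sigma^2-\frac{\eta^2}{2t^2}\,\mathbb E\|\kappa\|^2.$$
Write $E_t=\mathbb E\operatorname{tr}[\Sigma(sI-\Sigma)]\ge0$. From (9), (10), $s\le t$ and $\eta\le1/2$,
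$$m_t-R_t\le\frac\eta t\Big(1+\frac{2\eta s}{t}\Big)E_t\le\frac{2\eta}{t}E_t.$$
Now let $n(t)=(\alpha+1/t)\,m_t$. By F1,
$$-n'(t)=\frac{m_t}{t^2}-\frac{\mathbb E\operatorname{tr}\Sigma^2}{st^2}=\frac{E_t}{st^2}\ge\frac{E_t}{t^3}.$$
Therefore $\Gamma(q)\le\eta\,[n(\delta)-n(\infty)]$. Finally $n(\delta)\le p$ and $n(\infty)=\alpha\operatorname{tr}\operatorname{Cov}(q)$. ∎

### B.3 Proof of Result 3

By Result 2(b), $\mathcal H(\pi)=c_p$. Hence $\mathcal J_{\rm DIG}=\mathcal J_{\rm SIG}+\mathbb E\,\Gamma(q_y)$.

**Part (a).** The inequality and the Gaussian case follow from Result 2(a) and (b).

For the limit, fix $q$ and $t>\delta$. Consider the loss (2) with the same $a$, but with a more precise coarse hint $w\sim N(\theta,tI)$. Any original action can be imitated by adding noise to $w$ and averaging over that noise. By convexity this does not increase the loss. So $R_t$ is at least the Bayes risk of the new problem, which by the argument leading to (6) is
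$$\langle\theta,\theta\rangle-\big\langle\theta,\ aPP^*[1-(1-a)PP^*]^{-1}\theta\big\rangle.$$
Here $P$ does not depend on $\eta$. As $a\to0$, the spectral theorem shows that the operator converges strongly to the projection onto the fixed points of $PP^*$.

A fixed point is a function of $(w,\theta)$ which almost surely equals a function of $(w,z)$. Since $z$ has an everywhere positive density given $(w,\theta)$, it is a function of $w$ alone. The risk therefore tends to $\mathbb E\|\theta-\mathbb E[\theta|w]\|^2=m_t$, and so $R_t\to m_t$. As $0\le m_t-R_t\le\mathbb E_q\|\theta\|^2$, dominated convergence in $(t,y)$ gives $\mathbb E\,\Gamma(q_y)\to0$.

**Part (b).** Under A1 and A2 each posterior is $1$-log-concave. Averaging Result 2(c) and (d) over $y$ gives the first display. The second follows from $\mathcal J_{\rm SIG}(\tau)\le\mathcal J_{\rm DIG}(\tau)\le\mathcal J_{\rm DIG}(\tau^*)$.

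**Part (c).** Consider the experiment which reveals $(y,j)$ with likelihood $f_j$. It satisfies A2, and its SIG exceeds that of $y$ by at most $\log k$. Apply Result 1(c) and part (b).

**Part (d).** The cross terms between $\nabla\log\pi$ and $\nabla_\theta\log f$ have mean zero, so $\mathbb EF(q_y)=I+\bar{\mathcal I}$. Apply Result 2(b) and the concavity of $\log\det$. ∎

### B.4 Proof of Result 4

**Part 1: mean.** Condition on $y$, so that $\theta_0\sim q$. In step 2, given $t'$ and $x$, the vectors $\theta_0$ and $\theta'$ are independent with the same law. Integration by parts gives $\mathbb E[u(\theta_0)|x]=(\mu(x)-x)/t'$. Also
$$pt'=\mathbb E\|\theta_0-x\|^2=m_{t'}+\mathbb E\|\mu(x)-x\|^2.$$
Hence $\mathbb E[u(\theta_0)^Tu(\theta')\mid t']=(pt'-m_{t'})/t'^2$.

Splitting (4) at $\delta$ and integrating the explicit terms gives
$$c_p-\mathcal H(q)=\frac p2\log\frac1\delta+\frac12\int_0^\delta\frac{pt-m_t}{t^2}\,dt-\frac12\int_\delta^\infty\frac{R_t}{t^2}\,dt.$$
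By Result 1(a), the right side is $\mathbb E[\hat{\mathcal U}|y]$. Averaging over $y$, which Part 2 justifies, gives $\mathcal J_{\rm DIG}$.

**Part 2: variance.** Let $\Lambda=2+\log(t_0/\delta)$. F4 with $c=1/(2p\beta)$ gives $\mathbb E\exp(c\|u\|^2/2)\le\sqrt2$. Since $e^r\ge1+r^2/2$ for $r\ge0$, it follows that $\mathbb E\|u\|^4\le16p^2\beta^2$. So the middle term of $\hat{\mathcal U}$ has $L^2$ norm at most $2\delta p\beta\le1/2$.

Now condition on $t$. By stationarity, $\theta_0-w$ and $\theta_K-w$ are both centred Gaussians with covariance at most $2tI$. Also $(\theta_0,y)$ and $(\theta_K,y)$ have the same law. The triangle inequality in $L^4$, applied through $w$ or through $\hat\theta(y)$, gives
$$\mathbb E\|\theta_K-\theta_0\|^4\le16\min\{12p^2t^2,\,3p^2t_0^2\}\le192p^2\min(t,t_0)^2.$$
So the last term of $\hat{\mathcal U}$ has second moment at most
$$12p^2\int_\delta^\infty\frac{\min(t,t_0)^2}{t^4\rho(t)}\,dt=12p^2Z\Lambda\le12p^2\Lambda^2.$$
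The standard deviation of $\hat{\mathcal U}$ is therefore at most $\sqrt{12}\,p\Lambda+1/2\le4p\Lambda$.

**Part 3: cost.** Given $W$ and $\theta^\circ$, the expected number of proposals for one draw is
$$\frac{\int e^{-W_-}}{\int e^{-W}}\le\frac{\int e^{-W_-}}{\int e^{-W_+}}=\Big(\frac{b+\beta}{b-\beta}\Big)^{p/2}\exp\Big\{\frac c2\|\nabla W(\theta^\circ)\|^2\Big\},$$
where $c=(b-\beta)^{-1}-(b+\beta)^{-1}$. By stationarity, given $y$ and the hints which define $W$, the state $\theta^\circ$ itself has density proportional to $e^{-W}$. Apply F4 with Hessian bound $b+\beta$, and use $b\ge4p\beta$. The expected number of proposals is at most
$$\Big(\frac{b+\beta}{b-3\beta}\Big)^{p/2}\le\Big(\frac{4p+1}{4p-3}\Big)^{p/2}<3.$$

There are $1+K$ draws, and $K$ is independent of the chain given $t$. Since $\int t\rho(t)\,dt\le3t_0/Z\le9t_0/2$, we have $\mathbb EK\le9t_0/(2\eta\delta)$. One evaluation is needed at $\theta_0$ and one at each proposal. The expected total is at most $4+27t_0/(2\eta\delta)$. This is at most $16t_0/(\eta\delta)$ because $t_0/(\eta\delta)\ge2$. ∎

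### B.5 Proof of Result 5

**Part 1: the models.** Fix a smooth $\chi:\mathbb R\to[0,1]$ which vanishes on $[-1/2,1/2]$ and equals 1 outside $(-1,1)$. Let $\psi(\theta)=\prod_i\chi(p^2\theta_i)$. For a map $c:\{\pm1\}^p\to\{\pm1\}^p$, let $y_1,\dots,y_p\in\{\pm1\}$ be independent given $\theta$, with log odds $p\,\psi(\theta)\,c_j(\operatorname{sign}\theta)$.

The likelihood is smooth, because $\psi$ vanishes near the coordinate hyperplanes. Both $\|\nabla\psi\|^2$ and $\|\nabla^2\psi\|$ are $O(p^5)$, so A3 holds with $\beta=Cp^8$.

Let $y^*=c(\operatorname{sign}\theta)$. Then
$$\Pr(y\ne y^*)\le\Pr(\psi\ne1)+pe^{-p}\le2/p.$$
By Fano's inequality, the conditional Shannon entropies $H(y|y^*)$ and $H(y^*|y)$ are at most $3\log2$. SIG is at least the mutual information of $y^*$ and $y$, and at most $H(y)$. Hence $|\mathcal J_{\rm SIG}-H(y^*)|\le3\log2$.

**Part 2: the designs.** For the good design, let $c$ be a uniformly random permutation, so that $H(y^*)=p\log2$. For the bad design, independently let $c$ be a uniformly random function into a set of size $2^k$, followed by a uniformly random injection into $\{\pm1\}^p$. Then $H(y^*)\le k\log2$. Present the two designs in random order.

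Each evaluation or simulation can be answered from one value of $c$. Among $n\le2^{k/2}/4$ distinct arguments, even if chosen adaptively, the bad map repeats a value with probability at most $n^2/2^{k+1}\le1/32$. Until it does, each new value is uniform over the unused ones, exactly as for a permutation. So under either ordering, the algorithm's transcript is within total variation distance $1/32$ of its transcript for two good designs. Its success probability is therefore at most $1/2+1/32$. ∎

### B.6 Proof of Result 6

**Part 1: spectral form and sufficiency.** For $q\in\mathcal G_\epsilon$ the drift is globally Lipschitz. The diffusion has semigroup $e^{-s\mathcal L}$, where $\mathcal L\ge0$ is the self-adjoint operator on $L^2(q)$ given by the closure of the form $\mathbb E_q\|\nabla\phi\|^2$ on $C_c^\infty$ (Bakry et al., 2014). Thus
$$M(q)=\sum_i\langle\theta_i,G(\mathcal L)\theta_i\rangle,\qquad G(\lambda)=1-\mathbb Ee^{-\lambda\omega}.$$
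For a finite measure $\nu$ with finite second moment, define
$$U_t(\nu)=\inf_{\phi\in C_c^\infty(\mathbb R^p;\mathbb R^p)}\int\big(\|\phi-\theta\|^2+t\|\nabla\phi\|^2\big)\,d\nu.$$
Minimising the quadratic form gives $U_t(q)=\sum_i\langle\theta_i,G_t(\mathcal L)\theta_i\rangle$, where $G_t(\lambda)=t\lambda/(1+t\lambda)$. This is $M(q)$ for an exponential time with mean $t$. It is concave, being an infimum of linear functionals. Mixing over $t$ proves sufficiency.

**Part 2: passage to singular measures.** Now assume that $M$ is concave on each $\mathcal G_\epsilon$. Extend it to positive multiples of these densities by homogeneity of degree one, which preserves concavity.

The function $G$ is continuous on $[0,\infty]$ and vanishes at zero. The $G_t$ span a dense subspace of such functions, by the Hahn–Banach theorem and uniqueness of the Stieltjes transform in the variable $1/\lambda$. So for each $\zeta>0$ there is a finite sum $\sum_jb_jG_{t_j}$ uniformly within $\zeta$ of $G$. It follows that
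$$\Big|M(q)-\sum_jb_jU_{t_j}(q)\Big|\le\zeta\int\|\theta\|^2q(\theta)\,d\theta.\tag{11}$$

Let $\nu$ be finite and compactly supported, and put $\nu^\epsilon=\nu*N(0,\epsilon I)$. Every translate of $\nu$ has the same value of $U_t$, and $\nu^\epsilon$ is an average of translates. So $U_t(\nu^\epsilon)\ge U_t(\nu)$. Testing with a fixed $\phi$ gives $\limsup_{\epsilon\to0}U_t(\nu^\epsilon)\le U_t(\nu)$. By (11), the limit $M(\nu):=\lim_{\epsilon\to0}M(\nu^\epsilon)$ exists. It is concave in $\nu$ and also satisfies (11).

**Part 3: passage to graphs.** Take $x_1,\dots,x_n\in\mathbb R^p$ in general position. Since $p\ge3$, the segments $[x_i,x_j]$ meet only at shared endpoints. Given weights $c_{ij}\ge0$ and $r>0$, let $\nu_r$ have a unit atom at each $rx_i$, and mass $r^2c_{ij}\|x_i-x_j\|^2$ spread uniformly along each segment $[rx_i,rx_j]$. This measure is affine in $c$.

After rescaling, $r^{-2}U_t(\nu_r)$ is the infimum over smooth $\phi$ of
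$$\sum_i\|\phi(x_i)-x_i\|^2+\sum_{i<j}c_{ij}\|x_i-x_j\|^2\operatorname*{avg}_{x\in[x_i,x_j]}\big(r^2\|\phi(x)-x\|^2+t\|\nabla\phi(x)\|^2\big).$$
By Cauchy–Schwarz, $\|x_i-x_j\|^2\operatorname{avg}\|\nabla\phi\|^2\ge\|\phi(x_i)-\phi(x_j)\|^2$. For any prescribed values $\phi(x_i)$, these bounds can be approached simultaneously. To do so, take $\phi$ constant near each $x_i$. In a thin tube around the rest of each segment, take it to be a nearly linear function of position along that segment. Hence, as $r\to0$,
$$r^{-2}U_t(\nu_r)\to\min_{\phi_1,\dots,\phi_n}\Big\{\sum_i\|\phi_i-x_i\|^2+t\sum_{i<j}c_{ij}\|\phi_i-\phi_j\|^2\Big\}=\operatorname{tr}[X^TG_t(\Delta_c)X].$$
Here $X$ has rows $x_i^T$, and $\Delta_c$ is the graph Laplacian, $(\Delta_c\phi)_i=\sum_jc_{ij}(\phi_i-\phi_j)$.

By (11), $r^{-2}M(\nu_r)\to\operatorname{tr}[X^TG(\Delta_c)X]$, so this expression is concave in $c$. By continuity the same holds for every $X$. Thus $c\mapsto G(\Delta_c)$ is concave in the positive semidefinite order, for every $n$.

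**Part 4: passage to matrices.** Let $B$ range over a small neighbourhood, among real symmetric $n\times n$ matrices, of a positive diagonal matrix. Define a graph on $2n$ vertices $i^+,i^-$, with weights
$$\begin{aligned}c(i^+,j^+)=c(i^-,j^-)&=\gamma-B_{ij}/2&&(i\ne j),\\c(i^+,j^-)&=\gamma+B_{ij}/2&&(i\ne j),\\c(i^+,i^-)&=B_{ii}/2-(n-1)\gamma.\end{aligned}$$
These are affine in $B$. They are positive if $\gamma>0$, and then the neighbourhood, are chosen small enough. Direct calculation gives $\Delta_c(\phi,-\phi)=(B\phi,-B\phi)$. So $G(B)$ is concave in $B$ on this neighbourhood.

Orthogonal conjugation gives concavity near every positive definite matrix, and hence on the whole positive definite cone. Embedding Hermitian matrices as real symmetric matrices of twice the size shows that $G$ is operator concave.

A continuous non-negative operator concave function on $[0,\infty)$ is operator monotone. By Loewner's theorem it has the form
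$$G(\lambda)=G(0)+b\lambda+\int_{(0,\infty)}G_t(\lambda)\,\varrho(dt),$$
with $b\ge0$ and $\varrho$ a positive measure (Bhatia, 1997, Theorem V.2.5 and Section V.4). Here $G(0)=0$ and $G(\infty)=1$, so $b=0$ and $\varrho$ is a probability measure. Therefore
$$\mathbb Ee^{-\lambda\omega}=\int\frac{\varrho(dt)}{1+t\lambda},$$
which is the Laplace transform of a mixture of exponential distributions. ∎
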